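\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathbf{Regret}}
\newcommand{\LO}{\operatorname{LO}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{The Sharp Constant in the Dynamic Regret of\\
Distributed Online Frank-Wolfe Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed online optimization of $G$-smooth, $L$-Lipschitz convex losses over a set of diameter $M$ and arbitrary dimension. Each of $n$ agents accesses the set through one linear minimization per round, and all decisions and gradient queries must be feasible. Zhang, Shi, Zhang and Yuan bounded the dynamic regret in this setting by $\mathcal O(\sqrt{T(1+H_T)}+D_T)$, where $H_T$ and $D_T$ are the function and gradient variations. We determine the limit of improvement, including its constant. For budgets $H_T\le H$ and $D_T\le D$ with $(\ln T)^2/T\ll H\ll T$ and $D\gg H$, and for $L\ge GM$, the minimax regret is
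\[
(1+o(1))\,nM\sqrt{2GTH}
\]
on every fixed time-varying network satisfying the standard connectivity and double stochasticity assumptions. The lower bound allows randomization and unlimited communication. For $T^\delta\le H\le T^{1-\delta}$ with fixed $\delta>0$, the same constant is attained without knowing $H$. On the complete network we also find the exact long-run regret per round for every constant rate of drift, in the limit of large $L$.
\end{abstract}

\section{Introduction}

In distributed online optimization, a group of agents tracks the solution of a problem whose data are spread over a network and change with time. If projection onto the constraint set $X$ is expensive, the agents may use a linear oracle $\LO(c)\in\arg\min_{x\in X}\ip cx$ instead, as the Frank-Wolfe (FW) method does. Round $t$ of the resulting game has three steps.
\begin{enumerate}
\item Each agent $i\in\{1,\dots,n\}$ commits to a decision $x_{i,t}\in X$.
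\item It queries its own loss $f_{i,t}$ at points of $X$ and exchanges messages with its neighbors.
\item The agents call the linear oracle simultaneously, at most once each.
\end{enumerate}
With $F_t=\sum_i f_{i,t}$, the dynamic regret of agent $j$ is
\begin{equation}
\Reg^j(T)=\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big],\qquad x_t^*\in\arg\min_{x\in X}F_t(x).
\end{equation}
Nonstationarity is measured by the function variation and the gradient variation,
\begin{align}
H_T&=\sum_{t=1}^{T-1}\eta_t,\qquad \eta_t=\max_i\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|,\\
D_T&=\sum_{t=1}^{T-1}\max_i\max_{x\in X}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|.
\end{align}

For one agent and smooth losses, the dynamic regret of FW was studied by Kalhan et al.~\cite{kalhan}. Wan, Zhang and Song~\cite{wan} improved their bound to $\mathcal O(\sqrt{T(1+H_T)})$, using a line search that does not need $H_T$. For time-varying networks, Zhang, Shi, Zhang and Yuan~\cite{source} combined FW with gradient tracking. Their algorithm, DOFW-CO, has regret $\mathcal O(\sqrt{T(1+H_T)}+D_T)$, with a network-dependent constant and a step size tuned to $H_T$. Their later method~\cite{multi} avoids both $D_T$ and the tuning, but uses a growing number of oracle calls per round.

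The known lower bounds address other questions. Those of Besbes, Gur and Zeevi~\cite{besbes} for sublinear variation use noisy feedback. The linear-oracle bounds in \cite{jaggi,lan,grimmer,pokutta} concern a fixed objective, and the recent $T^{3/4}$ bounds in \cite{weibel,sinha,aggarwal} concern static regret. With exact gradients and projections, a square-root dependence on the drift is not optimal: Kamijima, Marumo and Takeda~\cite{kamijima} track a small drift of $\eta$ per round with error $\mathcal O(\eta^{2/3})$.

This leaves open how much of the bound in \cite{source} is forced by the oracle, how much by $D_T$, and how much by the network. We answer this at the level of the leading constant; see Table~\ref{tab}. All results concern the game above, with smooth Lipschitz convex losses, a fixed network and unrestricted dimension.

\begin{table}[t]
\centering\small
\caption{Dynamic regret with a linear oracle and smooth convex losses.}\label{tab}
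\begin{tabular}{lcccl}
\toprule
Reference & Distributed & Calls per round & Needs $H$ & Regret\\
\midrule
\cite{wan} & no & $1$ & no & $\mathcal O(\sqrt{T(1+H_T)})$\\
\cite{source} & yes & $1$ & yes & $\mathcal O(\sqrt{T(1+H_T)}+D_T)$\\
\cite{multi} & yes & $\mathcal O(T^\gamma)$ & no & $\mathcal O(T^{1-\gamma}+H_T)$\\
Theorem~\ref{thm:lower}(a) & yes & $1$ & -- & $\ge(1-o(1))\,nM\sqrt{2GTH}$\\
Corollary~\ref{cor:main} & yes & $1$ & yes & $\le(1+o(1))\,nM\sqrt{2GTH}$\\
Theorem~\ref{thm:adaptive} & yes & $1$ & no & $\le(1+o(1))\,nM\sqrt{2GTH}$\\
\bottomrule
\end{tabular}

\smallskip
Calls are counted per agent. The last three rows hold in the ranges given in their statements.
\end{table}

First, we prove the lower bound $(1-o(1))nM\sqrt{2GTH}$ for all randomized algorithms, when $1/T\ll H\ll T$, $D\gg H$ and $L\ge GM$. The idea is visible on the simplex with loss $\frac12\|x\|^2$. Once the vertex $e_j$ has been found, the adversary raises the slope in coordinate $j$ from $x_j$ to $\max\{\lambda,x_j\}$. Every mixture of found vertices then costs at least $\lambda$, although each such change moves the loss by at most $\lambda^2/2$. This simple version has gradient variation of order $\sqrt{TH}$. We tilt the simplex and penalize overlapping groups of vertices, which reduces the gradient variation to order $H$ at an arbitrarily small loss in the constant.

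Second, we attain the same constant on every admissible network, for $(\ln T)^2/T\ll H\ll T$. The algorithm is a form of conditional gradient sliding~\cite{lanzhou} built on the accelerated scheme of \cite{at}. Its inner loop is designed so that reusing a gradient costs nothing to leading order. For $T^\delta\le H\le T^{1-\delta}$, a variant needs no knowledge of $H$ or of the network parameters.

Third, for the complete network and $H=\eta T$, we find the exact long-run regret per round for every $\eta>0$, in the limit of large $L$. We also show that DOFW-CO, suitably tuned, attains the sharp constant on the complete network when $1\ll H\ll T$. On two agents that communicate every $Q$ rounds, it misses that constant by a factor $\Omega(\sqrt Q)$ for every constant step size.

\textbf{Notation}: The norm is Euclidean, $s_+=\max\{s,0\}$, and $a\ll b$ means $a/b\to0$ as $T\to\infty$. We write $\bar f_t=F_t/n$ and set $f_{i,t}=f_{i,T}$ for $t>T$. The oscillation of a function on a set is its maximum minus its minimum there.

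\section{Problem Formulation}
\subsection{The Optimization Problem}

The network is a sequence of nonnegative $n\times n$ matrices $A_t$. Agent $i$ hears agent $j$ in round $t$ if $[A_t]_{ij}>0$. We use the assumptions of \cite{source}.

\begin{assumption}\label{as:net}
Each $A_t$ is doubly stochastic with positive diagonal, and its positive entries exceed some $\zeta>0$. For some $Q\ge1$ and every $k\ge0$, the union of the graphs of $A_{kQ+1},\dots,A_{(k+1)Q}$ is strongly connected.
\end{assumption}
\begin{assumption}\label{as:set}
The set $X\subset\R^d$ is convex and compact, with diameter at most $M$.
\end{assumption}
\begin{assumption}\label{as:loss}
On $X$, each $f_{i,t}$ is convex, $\|\nabla f_{i,t}\|\le L$, and $\nabla f_{i,t}$ is $G$-Lipschitz.
\end{assumption}

A \emph{gossip step} replaces local values $(y_i)$ by $(\sum_j[A_t]_{ij}y_j)$. By \cite{nedic}, there are $\Gamma>0$ and $\sigma\in(0,1)$, depending only on $n,Q,\zeta$, such that $|[A_t\cdots A_s]_{ij}-1/n|\le\Gamma\sigma^{t-s}$ for $t\ge s$. Hence any product $\Phi$ of $m$ consecutive matrices satisfies
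\begin{equation}\label{eq:mix}
\sum_j|\Phi_{ij}-1/n|\le\chi_m:=n\Gamma\sigma^{m-1}\qquad\text{for all }i.
\end{equation}

\subsection{The Minimax Regret}

An \emph{instance} consists of a dimension $d$, a set $X$, a common starting point $x_1\in X$, a linear oracle for $X$, and losses fixed in advance. It is \emph{admissible} for budgets $H>0$ and $D\in(0,\infty]$ if Assumptions~\ref{as:set} and~\ref{as:loss} hold, $H_T\le H$ and $D_T\le D$.

An \emph{algorithm} is any measurable, possibly randomized, strategy for the game in Section~1. It may know $d,x_1,T,H,D,G,L,M$ and the network. It learns about $X$ and the losses only through queries. A loss query returns a value and a gradient, and the number of such queries is bounded independently of the instance. Decisions and loss queries must lie in $X$ almost surely on every admissible instance. Oracle directions are arbitrary. As in DOFW-CO, messages are exchanged once before and once after the loss queries of a round. Define
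\begin{equation}
\cR_T(H,D)=\inf_{\text{algorithms}}\ \sup_{\text{admissible instances}}\ \max_j\ \mathbb E\,\Reg^j(T).
\end{equation}
In limits as $T\to\infty$, the budgets may depend on $T$, while $G,L,M$ and the network are fixed. The network always satisfies Assumption~\ref{as:net}.

\begin{remark}
Our lower bounds give all agents the same loss and hold even if all information is pooled at once. Our algorithms use at most one gradient per agent per round, and send at most two vectors and one scalar per link per round.
\end{remark}

\section{Algorithm Design and Regret Analysis}
\subsection{Algorithm DOSFW}

Algorithm~\ref{alg} works in blocks of $P=B+2m$ rounds. In each block the agents average one gradient and use it for $B$ oracle calls. The term $\kappa\beta_bs_{b-1}$ keeps the mean of the answers close to an anchor $w_i^k$, which was also used to place the gradient query. The slight decrease of the weights $\beta_b$ pays for moving the anchor. All points stay in $X$ by Lemma~\ref{lem:inner}.

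\begin{algorithm}[ht]
\caption{(DOSFW) Distributed Online Sliding Frank-Wolfe, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $m\ge1$, $B\ge4$; $\eps\in(0,1]$; steps $\theta_k\in[0,1]$; $x_i^1=w_i^1=x_1$.
\FOR{block $k=1,2,\dots$, starting in round $t_k=(k-1)P+1$}
\STATE Play $x_i^k$ in every round of the block.
\STATE Query $\nabla f_{i,t_k}$ at $(1-\theta_k)x_i^k+\theta_kw_i^k$. Gossip this vector for $m$ rounds to obtain $g_i$.
\STATE Set $s_0=0$, $\kappa=G\theta_k/(B-2)$ and $\beta_b=1+\eps(1-b/B)$.
\FOR{$b=1,\dots,B$ (one round each)}
\STATE $v_b=\LO(g_i+\kappa\beta_bs_{b-1})$, \quad $s_b=s_{b-1}+v_b-w_i^k$.
\ENDFOR
\STATE $\bar v_i=\frac1B\sum_bv_b$, \quad $\tilde x_i=(1-\theta_k)x_i^k+\theta_k\bar v_i$, \quad $\tilde w_i=w_i^k+\frac{\eps}{4B^2}\sum_b\beta_bs_{b-1}$.
\STATE Gossip $(\tilde x_i,\tilde w_i)$ for $m$ rounds to obtain $(x_i^{k+1},w_i^{k+1})$.
\ENDFOR
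\end{algorithmic}
\end{algorithm}

The analysis uses the constants
\begin{equation}\label{eq:const}
c_1=\frac{(1+\eps)GM^2}{4(B-2)},\qquad c_2=\frac{2GB}{\eps(B-2)},\qquad \xi_m=\chi_mM(L+GM).
\end{equation}
For block $k$ and $u\in X$, put $f^k=\bar f_{t_k}$, $x^k=\frac1n\sum_ix_i^k$ and
\begin{gather*}
\Delta_k(u)=f^k(x^k)-f^k(u),\qquad d_k(u)=\frac1n\sum_i\|u-w_i^k\|^2,\qquad \omega_k=2\sum_{t_k\le t<t_{k+1}}\eta_t,\\
\pi_{i,k}=\ip{g_i}{x_i^k-\bar v_i}-\frac{G\theta_k}2\|\bar v_i-w_i^k\|^2,\qquad \pi_k=\frac1n\sum_i\pi_{i,k}.
\end{gather*}
For $x,u\in X$, the difference $\bar f_t(x)-\bar f_t(u)$ varies by at most $\omega_k$ over $t_k\le t\le t_{k+1}$. Also $\sum_k\omega_k\le2H_T$.

\subsection{Main Results}

We start with the lower bounds. For $\eta>0$ define
\begin{equation}\label{eq:rate}
\varrho(\eta)=\min_{0<\alpha\le1}\Big\{\frac{2\eta}\alpha+\frac{\alpha GM^2}4\Big\}
=\begin{cases}M\sqrt{2G\eta},&\eta\le GM^2/8,\\ 2\eta+GM^2/4,&\eta\ge GM^2/8.\end{cases}
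\end{equation}

\begin{theorem}\label{thm:lower}
The following hold on every network.
\begin{enumerate}
\item[(a)] If $L\ge GM$, $1/T\ll H\ll T$ and $D\gg H$, then
$\cR_T(H,D)\ge(1-o(1))\,nM\sqrt{2GTH}$.
\item[(b)] For every $\eta>0$,
$\displaystyle\liminf_{L\to\infty}\,\liminf_{T\to\infty}\frac{\cR_T(\eta T,\infty)}{nT}\ge\varrho(\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1/2)$. Both claims are invariant under changes of the units of length and loss, so we may take $G=1$ and $M^2=2(1+3\eps)$. We apply Lemma~\ref{lem:hard} of the Appendix, with its notation.

(a) Choose
\[
\lambda=2\sqrt{\frac H{(1+7\eps)T}},\qquad W=\Big\lceil\frac\eps\lambda\Big\rceil,\qquad K=\Big\lceil\frac1{\eps\lambda}\Big\rceil .
\]
Then $\lambda\to0$ and $\lambda T\to\infty$. Hence $E\sim\eps\lambda T$, $K/W\to\eps^{-2}$ and $\Lambda=\mathcal O(\lambda)$. Since $\Psi(1)\le W\lambda^2/2$,
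\[
E\Big(\frac KW\Psi(1)+3\lambda\Big)\le(1+6\eps+o(1))\frac{T\lambda^2}2<2H
\]
for large $T$. Moreover $4E\Lambda=\mathcal O(H)<D$ and $1+\Lambda<\sqrt2<L$ for large $T$. The lemma gives
\[
\cR_T(H,D)\ge nT\lambda(1-2\eps)=\frac{1-2\eps}{\sqrt{(1+3\eps)(1+7\eps)}}\;nM\sqrt{2GTH}.
\]
Now let $\eps\to0$.

(b) Let $\lambda^*=\min_{0<\alpha\le1}(2\eta/\alpha+\alpha/2)$, so that $\lambda^*\ge\varrho(\eta)/(1+3\eps)$. Take $\lambda=(1-\eps)\lambda^*$ and $W=1$. Then
\[
\Psi(1)=\max_{0\le\alpha\le1}\Big(\lambda\alpha-\frac{\alpha^2}2\Big)
\le(1-\eps)\max_{0\le\alpha\le1}\Big(\lambda^*\alpha-\frac{\alpha^2}2\Big)\le2(1-\eps)\eta .
\]
Fix $K\ge4/\eps$ with $3\lambda/K\le\eps\eta$. The number $\Lambda$ does not depend on $T$. For $L>1+\Lambda$ and large $T$, the lemma applies with $H=\eta T$ and gives $\cR_T(\eta T,\infty)\ge nT\lambda$. Again let $\eps\to0$.
\end{proof}

The next three theorems show that neither constant can be increased.

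\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:loss} hold, and run Algorithm~\ref{alg} with $\theta_k=\max\{\theta,2/(k+1)\}$, where $0<\theta\le1$. For every agent $j$,
\begin{equation}\label{eq:upper}
\frac{\Reg^j(T)}n\le c_1\theta T+\frac{2PH_T}\theta+C_T,
\end{equation}
where $C_T=(c_2M^2\theta^2+3\xi_m)T+P\,(2H_T+LM+4c_1\ln T+3c_2M^2)$.
\end{theorem}

\begin{proof}
Fix $u\in X$ and omit it from the notation. Multiply \eqref{eq:b2} of Lemma~\ref{lem:block} by $\theta_k$, add \eqref{eq:b1}, use $\ell_k\le f^k(x^k)$, and pass from $f^k$ to $f^{k+1}$. This gives
\begin{equation}\label{eq:rec}
\Delta_{k+1}\le(1-\theta_k)\Delta_k+c_1\theta_k^2+c_2\theta_k^2(d_k-d_{k+1})+2\theta_k\xi_m+\omega_k .
\end{equation}
Fix $k$ and put $\Theta_l=\prod_{r=l+1}^k(1-\theta_r)$ for $1\le l\le k$. Then
\[
\sum_l\Theta_l\theta_l=1,\qquad \Theta_l\le\min\Big\{(1-\theta)^{k-l},\frac{l(l+1)}{k(k+1)}\Big\}.
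\]
Together with $\theta_l^2\le\theta^2+4/(l+1)^2$, this yields $\sum_l\Theta_l\theta_l^2\le\theta+4/(k+1)$.

The sequence $\Theta_l\theta_l^2$ is nondecreasing, because
\[
(1-\theta_{l+1})\frac{\theta_l^2}{\theta_{l+1}^2}\le\frac l{l+2}\cdot\frac{(l+2)^2}{(l+1)^2}\le1 .
\]
As $0\le d_l\le M^2$, summation by parts gives $\sum_l\Theta_l\theta_l^2(d_l-d_{l+1})\le\theta_k^2M^2$. Unrolling \eqref{eq:rec} from $\theta_1=1$, we obtain
\[
\Delta_{k+1}(u)\le c_1\Big(\theta+\frac4{k+1}\Big)+c_2M^2\Big(\theta^2+\frac4{(k+1)^2}\Big)+2\xi_m+\sum_{l\le k}(1-\theta)^{k-l}\omega_l .
\]
By Lemma~\ref{lem:block}, in a round $t$ of block $k+1$ we have
\[
\bar f_t(x_{j,t})-\bar f_t(x_t^*)\le\Delta_{k+1}(x_t^*)+\omega_{k+1}+\xi_m .
\]
The first block contributes at most $PLM$. Summing over the rounds proves \eqref{eq:upper}.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:net} hold, and suppose $L\ge GM$, $(\ln T)^2/T\ll H\ll T$ and $D\gg H$. Then
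\[
\cR_T(H,D)=(1+o(1))\,nM\sqrt{2GTH}.
\]
The upper bound needs neither $L\ge GM$ nor $D\gg H$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound, put
\begin{equation}\label{eq:alpha}
\alpha=\sqrt{\frac{8H}{GM^2T}},\qquad\text{so that}\qquad \frac{2H}\alpha=\frac{\alpha GM^2T}4=\frac12M\sqrt{2GTH}.
\end{equation}
Then $\alpha\to0$ and $\ln T=o(\alpha T)$. Fix $\eps$ and choose $m=\lceil2\ln\alpha/\ln\sigma\rceil$, $B=\lceil m/\eps\rceil$ and $\theta=\alpha P$. We have $\xi_m=\mathcal O(\alpha^2)$, $P=\mathcal O(\ln(1/\alpha))$ and $P/(B-2)\to1+2\eps$. In particular $\theta\le1$ for large $T$, and
\[
C_T=\mathcal O(\alpha^2P^2T+\ln T)=o(\alpha T).
\]
The other two terms of \eqref{eq:upper} sum to at most $((1+\eps)(1+2\eps)+o(1))M\sqrt{2GTH}$. Let $\eps\to0$.
\end{proof}

\begin{remark}
In this range the leading term contains neither $D$ nor $Q$ nor $\zeta$. The factor $n$ only reflects that $F_t$ is a sum. Thus $n$ simultaneous oracle calls do not improve on one, even by a constant factor.
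\end{remark}

\begin{remark}\label{rem:D}
The condition $D\gg H$ cannot simply be deleted. The proof of Theorem~\ref{thm:upper} uses $2\eta_t$ only to bound the oscillation of $\bar f_{t+1}-\bar f_t$. It therefore remains valid with $MD_T$ in place of $2H_T$. For $D=H/M$, this gives a constant smaller by a factor $\sqrt2$.
\end{remark}

As noted in \cite{source}, the variation is rarely known in advance. The step size can instead be learned from the local numbers $\pi_{i,k}$. For $T\ge3$, put $\tau=\lceil\ln T\rceil$ and
\[
m=2\tau^2,\quad B=\tau^3,\quad \eps=\tau^{-1},\quad N=\tau^5,\quad \bar\theta=\tau^{-4},\quad c=c_1+\frac{c_2M^2}N+\frac{GM^2\bar\theta}2 .
\]
Group the blocks into stages of $N$ blocks. All blocks of stage $r$ use one step $\vartheta_r$, with $\vartheta_1=0$. In the last $m$ rounds of a stage, each agent also transmits one scalar, initially its mean of $\pi_{i,k}$ over the stage. The agents gossip these scalars for $m/2$ rounds and then take maxima over their neighbors for $m/2$ rounds. With the result $\hat\pi_r$, they set
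\begin{equation}\label{eq:adapt}
\vartheta_{r+1}=\min\Big\{\bar\theta,\Big(\vartheta_r+\frac{\hat\pi_r-c\vartheta_r}{2cr}\Big)_+\Big\}.
\end{equation}
The only problem parameters in this rule are $T$, $G$ and $M$.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:net}--\ref{as:loss} hold and fix $\delta\in(0,1/2)$. Uniformly over $H\in[T^\delta,T^{1-\delta}]$, instances with $H_T\le H$, and agents $j$, Algorithm~\ref{alg} with rule \eqref{eq:adapt} satisfies
\[
\Reg^j(T)\le(1+o(1))\,nM\sqrt{2GTH}.
\]
\end{theorem}

\begin{proof}
For large $T$ we have $m/2\ge nQ$. The maximum then reaches every agent, so all agents hold the same $\hat\pi_r$ and $\vartheta_r$. Since $|\pi_{i,k}|\le M(L+GM)$, inequality \eqref{eq:mix} shows that $\hat\pi_r$ is within $\xi_{m/2}$ of the stage mean of $\pi_k$. Note that $\xi_m\le\xi_{m/2}=o(1/T)$ and $cP\to GM^2/4$.

Let $R$ be the number of complete stages. By \eqref{eq:b1}, for any fixed $u\in X$,
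\[
\theta_k(\pi_k-\xi_m)\le f^k(x^k)-f^k(x^{k+1})\le\Delta_k(u)-\Delta_{k+1}(u)+\omega_k .
\]
Summing over these stages gives
\begin{equation}\label{eq:gain}
N\sum_{r\le R}\vartheta_r\hat\pi_r\le2H+\mathcal O(1).
\end{equation}

Put $y_r=\hat\pi_r+c\vartheta_r$. Rule \eqref{eq:adapt} is projected gradient ascent on $[0,\bar\theta]$ for the gains $\theta\mapsto\theta y_r-c\theta^2$, and the gain it collects in stage $r$ is $\vartheta_r\hat\pi_r$. For $\mu$-strongly concave gains with derivatives bounded by $Y$, the steps $1/(\mu r)$ give regret at most $Y^2(1+\ln R)/(2\mu)$ against every fixed point \cite[Theorem~1]{hak}. Here $\mu=2c$ and $Y=\mathcal O(1)$. With \eqref{eq:gain}, this shows that for every $\theta\in(0,\bar\theta]$,
\begin{equation}\label{eq:ysum}
N\sum_{r\le R}y_r\le c\theta NR+\frac{2H+\mathcal O(\tau^9)}\theta .
\end{equation}

Let $u_r$ minimize $\bar f_t$ at the first round of stage $r$. Sum \eqref{eq:b2} over the stage and use $f^k(x^k)\le\ell_k+GM^2\bar\theta\vartheta_r/2$. By the definition of $c$,
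\[
\sum_{k\in\text{stage }r}\Delta_k(u_r)\le N(y_r+2\xi_{m/2}).
\]
In a round $t$ of block $k$ in this stage,
\[
\bar f_t(x_{j,t})-\bar f_t(x_t^*)\le\Delta_k(u_r)+\xi_m+2\sum_{l\in\text{stage }r}\omega_l .
\]
An incomplete last stage contributes at most $NPLM$, and $NP=\mathcal O(\tau^8)$. Therefore \eqref{eq:ysum} gives
\[
\frac{\Reg^j(T)}n\le c\theta T+\frac{P(2H+\mathcal O(\tau^9))}\theta+\mathcal O\big(\tau^8(1+H)\big).
\]
Take $\theta=\alpha P$ with $\alpha$ from \eqref{eq:alpha}. In the stated range, $\theta\le\bar\theta$ for large $T$, $\tau^9=o(H)$, and $\tau^8(1+H)=o(\sqrt{TH})$. The claim follows.
\end{proof}

On the \emph{complete network}, where $[A_t]_{ij}=1/n$ for all $i,j,t$, the drift need not be small. This case includes a single agent. Let $v_0=x_1$, and let all agents run
\begin{equation}\label{eq:look}
w_t=\frac1t\sum_{s=0}^{t-1}v_s,\qquad v_t=\LO\big(\nabla\bar f_t((1-\alpha)x_t+\alpha w_t)\big),\qquad x_{t+1}=(1-\alpha)x_t+\alpha v_t .
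\end{equation}

\begin{theorem}\label{thm:complete}
On the complete network, under Assumptions~\ref{as:set} and~\ref{as:loss}, iteration \eqref{eq:look} with $0<\alpha\le1$ satisfies
\[
\frac{\Reg^j(T)}n\le\frac{2H_T+LM}\alpha+\frac{\alpha GM^2}4\big(T+2\ln(T+1)\big).
\]
Consequently, for every $\eta>0$,
\[
\lim_{L\to\infty}\liminf_{T\to\infty}\frac{\cR_T(\eta T,\infty)}{nT}
=\lim_{L\to\infty}\limsup_{T\to\infty}\frac{\cR_T(\eta T,\infty)}{nT}=\varrho(\eta).
\]
\end{theorem}

\begin{proof}
Let $\ell$ be the linearization of $\bar f_t$ at the query point, and put $h_t=\bar f_t(x_t)-\bar f_t(x_t^*)$. Smoothness gives
\[
\bar f_t(x_{t+1})\le(1-\alpha)\ell(x_t)+\alpha\ell(v_t)+\frac{G\alpha^2}2\|v_t-w_t\|^2 .
\]
Since $\ell\le\bar f_t$ and $\ell(v_t)\le\ell(x_t^*)$, we get $h_{t+1}\le(1-\alpha)h_t+\frac{G\alpha^2}2\|v_t-w_t\|^2+2\eta_t$. Summation yields
\begin{equation}\label{eq:sumh}
\sum_{t\le T}h_t\le\frac{2H_T+LM}\alpha+\frac{G\alpha}2\sum_{t\le T}\|v_t-w_t\|^2 .
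\end{equation}
Adding $v_t$ to the list $v_0,\dots,v_{t-1}$ raises its sum of squared deviations from the mean by $\frac t{t+1}\|v_t-w_t\|^2$. Hence
\[
\sum_{t\le T}\frac t{t+1}\|v_t-w_t\|^2=\frac1{T+1}\sum_{0\le s<t\le T}\|v_s-v_t\|^2\le\frac{TM^2}2 .
\]
So the last sum in \eqref{eq:sumh} is at most $M^2(T/2+\ln(T+1))$, which proves the first claim. For the second, use the minimizing $\alpha$ in \eqref{eq:rate} and Theorem~\ref{thm:lower}(b).
\end{proof}

\section{Comparison with DOFW-CO}

We now compare the algorithm of \cite{source} with the minimax value. With $\hat x_{i,t}=\sum_j[A_t]_{ij}x_{j,t}$ and a constant step $\alpha$, it reads
\begin{align*}
g_{i,t}&=\sum_j[A_t]_{ij}\big(g_{j,t-1}+\nabla f_{j,t}(\hat x_{j,t})-\nabla f_{j,t-1}(\hat x_{j,t-1})\big),\\
x_{i,t+1}&=(1-\alpha)\hat x_{i,t}+\alpha\LO(g_{i,t}),
\end{align*}
where terms with time index $0$ are zero.

\begin{proposition}
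\begin{enumerate}
\item[(a)] On the complete network, if $1\ll H\ll T$, DOFW-CO with the step \eqref{eq:alpha} has regret at most $(1+o(1))nM\sqrt{2GTH}$ on all admissible instances.
\item[(b)] Let $n=2$ and $Q\ge2$. Let $A_t$ have all entries $1/2$ if $t\equiv1\pmod Q$, and let $A_t=I$ otherwise. Take $G=1$, $L=M=\sqrt2$, $1\le H\le T/Q$ and $D\ge2H$. For every $\alpha\in(0,1]$, DOFW-CO has $\Reg^2(T)\ge\sqrt{QTH}/160$ on some admissible instance.
\end{enumerate}
\end{proposition}

In the range of Corollary~\ref{cor:main}, the minimax regret on the network in (b) is $(4+o(1))\sqrt{TH}$ for every $Q$.

\begin{proof}
(a) All agents have the same iterate $x_t$, and $g_{i,t}=\nabla\bar f_t(x_t)$. Thus \eqref{eq:sumh} holds with $w_t=x_t$ and $v_t=\LO(g_{i,t})$. By Jung's theorem, $X$ lies in a ball of radius $M/\sqrt2$. If $z$ is its center, then
\[
\|x_{t+1}-z\|^2=(1-\alpha)\|x_t-z\|^2+\alpha\|v_t-z\|^2-\alpha(1-\alpha)\|v_t-x_t\|^2 .
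\]
Summing gives $\alpha(1-\alpha)\sum_t\|v_t-x_t\|^2\le(1+\alpha T)M^2/2$. Substitute this in \eqref{eq:sumh}.

(b) Suppose first that $\alpha\ge\frac14\sqrt{H/(QT)}$. Take the probability simplex in $\R^d$, an oracle that returns vertices, $x_1=e_1$, $f_{1,t}=\frac12\|x\|^2$ and $f_{2,t}=0$. Put
\[
\gamma=1-(1-\alpha)^Q\ge\tfrac12\min\{1,\alpha Q\}\ge\tfrac18\sqrt{QH/T}.
\]
In rounds $kQ+1,\dots,(k+1)Q$ the vector $g_{2,t}$ is constant, so agent 2 receives the same vertex $u_k$ throughout. The averages $z_k=\hat x_{2,kQ+1}$ therefore satisfy $z_{k+1}\ge(1-\gamma)z_k+\gamma u_k/2$ entrywise. Hence $\|z_{k+1}\|^2\ge(1-\gamma)^2\|z_k\|^2+\gamma^2/4$, and induction gives $\|z_k\|^2\ge\gamma/8$. Every decision of agent 2 has the form $sz_k+(1-s)u_k$ with $s\in[0,1]$. Its squared norm is at least $s^2\gamma/8+(1-s)^2\ge\gamma/9$. For large $d$, the regret is at least
\[
T\Big(\frac\gamma{18}-\frac1{2d}\Big)\ge\frac{T\gamma}{20}\ge\frac{\sqrt{QTH}}{160}.
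\]

For smaller $\alpha$, let $K=\lfloor\frac12\sqrt{QT/H}\rfloor$ and $\mu=HK/T$. Then $\frac14\sqrt{QT/H}\le K\le T/2$ and $\mu\le1/2$. On $X=[0,1]$, give both agents the loss $\pm\mu(x-\frac12)$, changing the sign every $K$ rounds. This gives $H_T\le H$ and $D_T\le2H$. The agents have equal iterates, which move by at most $\alpha K\le1/8$ in $K$ rounds. Rounds $t$ and $t+K$ thus contribute at least $2\mu(1-1/8)\ge\mu$ together. There are at least $T/4$ disjoint such pairs, so the regret is at least $\mu T/4\ge\sqrt{QTH}/16$.
\end{proof}

\section{Conclusions}

With one linear minimization per agent per round, feasible loss queries and unrestricted dimension, the minimax dynamic regret is asymptotic to $nM\sqrt{2GTH}$ in the range of Corollary~\ref{cor:main}. In that range, the bound of \cite{source} can be improved by removing $D_T$ and the network factor from its leading term, and the constant that remains is optimal. We have not determined the constant when $D/H$ stays bounded, or the exact regret at a constant drift rate on networks other than the complete one.

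\appendix
\section{Key lemmas}

The first lemma reduces the lower bound to geometry. It uses the random rotation technique of \cite{ws,dg}. The decreasing radii in its proof play the role of the offsets in Nemirovski's parallel lower bound~\cite{nem}. Other sets that force a linear oracle to reveal one coordinate or vertex at a time appear in \cite{grimmer,pokutta}.

Let $J\ge T$, and let $V_0\subset\dots\subset V_J=\R^{d_0}$ be coordinate subspaces with orthogonal projections $\Pi_k$. Let $z_0=0$ and $z_j\in V_j\setminus V_{j-1}$ for $1\le j\le J$. Put $C_k=\conv\{z_0,\dots,z_k\}$ and $C=C_J$.

\begin{lemma}\label{lem:hide}
Let $\varphi_1,\dots,\varphi_T$ be convex functions on $\R^{d_0}$ with $G$-Lipschitz gradients. Suppose that:
\begin{enumerate}
\item[(i)] $\Pi_{t-1}z_j\in\{0,\Pi_{t-1}z_t\}$ whenever $1\le t\le T$ and $j>t$;
\item[(ii)] $\varphi_t=\varphi_t\circ\Pi_{t-1}$ on a neighborhood of $C_{t-1}$;
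\item[(iii)] $\operatorname{diam}C<M$, $\max_C\|\nabla\varphi_t\|<L$, the oscillations of $\varphi_{t+1}-\varphi_t$ on $C$ sum to less than $2H$, and $\sum_t\max_C\|\nabla\varphi_{t+1}-\nabla\varphi_t\|<D$.
\end{enumerate}
Then $\cR_T(H,D)\ge n\sum_{t\le T}(\min_{C_{t-1}}\varphi_t-\min_C\varphi_t)$, even if the agents pool all information.
\end{lemma}

\begin{proof}
After adding constants to the functions, we may assume $\sum_t\max_C|\varphi_{t+1}-\varphi_t|<H$. Take $\delta\in(0,1)$ so small that $\operatorname{diam}C+2\delta\le M$, the bounds by $L,H,D$ hold on the closed $\delta$-neighborhood of $C$, and (ii) holds within distance $2\delta$ of $C_{t-1}$.

We have $C\cap V_k=C_k$. Indeed, a convex combination whose largest index with positive weight is $j\ge1$ lies outside $V_{j-1}$. By compactness there is $r\in(0,\delta)$ such that, for all $k$,
\begin{equation}\label{eq:near}
\operatorname{dist}(y,C)\le r\ \text{ and }\ \operatorname{dist}(y,V_k)\le r\quad\Longrightarrow\quad\operatorname{dist}(y,C_k)\le\delta .
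\end{equation}

\emph{The instance.} Let $O$ be a uniformly random $d\times d_0$ matrix with orthonormal columns. Let $X$ be the convex hull of the closed balls with centers $Oz_j$ and radii $r_j=r(1-j/J)$, $0\le j\le J$. Set $x_1=0$ and $f_{i,t}(x)=\varphi_t(O^\top x)$. For a unit vector $c$, let $\LO(c)=Oz_j-r_jc$, where $j$ is the least minimizer of $\ip c{Oz_j}-r_j$. Other nonzero directions are normalized first, and $\LO(0)=0$. This instance is admissible for every $O$.

\emph{A simulated run.} Run the algorithm with the same random seed but modified answers. In round $t$, answer loss queries using $\varphi_t\circ\Pi_{t-1}\circ O^\top$, and restrict the oracle to indices $j\le t$. If the algorithm is undefined on the resulting history, let it submit zeros.

In this run, every vector $w$ submitted in round $t$ (a decision, query point or direction) is a function of the seed and $O\Pi_{t-1}$. Given these, each remaining column of $O$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Thus the conditional mean of $\|(I-\Pi_{t-1})O^\top w\|^2$ is at most $d_0\|w\|^2/(d-d_0)$.

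Put $Z=1+\max_j\|z_j\|$. The number of submitted vectors is bounded independently of $d$. By Markov's inequality and a union bound, for large $d$ all of them satisfy
\begin{equation}\label{eq:good}
\|(I-\Pi_{t-1})O^\top w\|\le\frac r{3JZ}\|w\|
\end{equation}
with probability at least $1-\delta$.

\emph{The two runs agree on this event.} We use induction over the queries. Suppose the runs have agreed so far, and the current round is $t$.

A decision or query point $w$ is then also submitted in the true run. So $w\in X$ almost surely, and $\|w\|\le Z$. By \eqref{eq:near} and \eqref{eq:good}, $O^\top w$ is within $\delta$ of $C_{t-1}$. By (ii), both runs return the same value and gradient.

Now consider a unit direction $c$ and an index $j>t$. By (i), there is $j'\in\{0,t\}$ with $\Pi_{t-1}(z_j-z_{j'})=0$. Then \eqref{eq:good} gives
\[
|\ip c{O(z_j-z_{j'})}|\le\frac{2r}{3J}<r_{j'}-r_j .
\]
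So $j'$ is strictly better than $j$, and both oracles give the same answer. This completes the induction.

With probability at least $1-\delta$, therefore, every $O^\top x_{i,t}$ is within $\delta$ of $C_{t-1}$. Regret is always nonnegative, and $OC\subset X$. Hence the expected regret of each agent is at least
\[
(1-\delta)\,n\sum_{t\le T}\Big(\min_{C_{t-1}}\varphi_t-\min_C\varphi_t-L\delta\Big).
\]
Fix an agent and a matrix $O$ for which the expectation over the seed is at least this large. Then let $\delta\to0$.
\end{proof}

The next lemma contains the construction. Fix $\eps\in(0,1)$, $\lambda>0$ and integers $W\ge1$, $K\ge4/\eps$. Define
\[
E=\Big\lceil\frac TK\Big\rceil,\qquad
\Lambda=\frac\lambda{\sqrt\eps}\Big(2+\sqrt2\,\Big(\frac KW\Big)^{3/2}\Big),\qquad
\Psi(s)=\int_0^s\Big(\lambda-\frac uW\Big)_+du .
\]
The function $\Psi$ is concave. The function $\Psi(s)+s^2/(2W)$ is convex, since its derivative is $\max\{\lambda,s/W\}$. For $s\ge0$,
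\begin{equation}\label{eq:psi}
0\le\Psi'(s)\le\lambda,\qquad \Psi(s)\le\frac{W\lambda^2}2,\qquad \Psi(s)+\frac{s^2}{2W}\ge\lambda s .
\end{equation}

\begin{lemma}\label{lem:hard}
Suppose $G=1$, $M^2>2(1+2\eps)$, $L>1+\Lambda$, $D>4E\Lambda$ and $2H>E\big(\frac KW\Psi(1)+3\lambda\big)$. Then
\[
\cR_T(H,D)\ge nT\big(\lambda-2(W-1)\lambda^2\big).
\]
\end{lemma}

\begin{proof}
We build the data for Lemma~\ref{lem:hide} from $E$ episodes of $K$ rounds each.

\emph{Step 1: a tilted simplex.} Put $a=\sqrt{\eps/K}\le\eps/2$. In $\R^{K+1}$, with coordinates $y_0,\dots,y_K$, define the points
\[
u_k=\sqrt\eps\,e_0-a\sum_{1\le l<k}e_l+e_k\qquad(1\le k\le K)
\]
and the linear forms
\[
S_0=\frac{y_0}{\sqrt\eps},\qquad S_l=\frac{S_{l-1}-y_l}{1+a},\qquad p_l=S_{l-1}-S_l\qquad(1\le l\le K).
\]
Then $S_l(u_k)=1$ for $l<k$, and $S_l(u_k)=0$ for $l\ge k$. So on $\conv\{0,u_1,\dots,u_K\}$, the form $p_l$ is the weight of $u_l$, and $S_0=\sum_lp_l$. Both $S_l$ and $p_l$ depend only on $y_0,\dots,y_l$.

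On all of $\R^{K+1}$ we have $y_l=p_l-aS_l$ and
\[
2\sum_{l\ge1}p_lS_l=S_0^2-S_K^2-\sum_{l\ge1}p_l^2\le S_0^2 .
\]
Since $\eps-a\ge a^2$, expanding the squares gives
\begin{equation}\label{eq:sob}
\|y\|^2\ge\sum_{l=1}^Kp_l^2+a^2\sum_{l=0}^KS_l^2 .
\end{equation}
Also $\|u_k\|^2\le1+2\eps$ and $\|u_k-u_l\|^2\le2+2a+a^2K\le2+2\eps$.

Take $E$ mutually orthogonal copies of this space, one per episode, and put $J=EK$. Write each index $1\le t\le J$ as $t=(\iota-1)K+k$ with $1\le k\le K$, and let $z_t$ be the point $u_k$ of copy $\iota$. Let $p^{(t)}$ be the form $p_k$ of that copy. Order the coordinates copy by copy, and let $V_{t-1}$ be spanned by all coordinates preceding $y_k$ of copy $\iota$. Let $V_J$ be the whole space.

Then $z_t\in V_t\setminus V_{t-1}$ and $(\operatorname{diam}C)^2\le2(1+2\eps)$. For $j>t$, the vector $\Pi_{t-1}z_j$ equals $\Pi_{t-1}z_t$ if $j$ is in the same episode as $t$, and is zero otherwise. This is condition (i).

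\emph{Step 2: overlapping groups.} Within a copy, for integers $r\ge0$, put
\[
\phi_r(l)=\Big(1-\frac{|l-rW|}W\Big)_+,\qquad \mu_r=\sum_{l=1}^K\phi_r(l)p_l,\qquad I_k=\{r\ge0:(r+1)W\le k\}.
\]
We have $\sum_r\phi_r(l)=1$ for $l\ge0$, and $\sum_l\phi_r(l)\le W$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{\mu_r^2}W\le\sum_l\phi_r(l)p_l^2 .
\end{equation}
For $r\in I_k$, the form $\mu_r$ involves only $p_1,\dots,p_{k-1}$. For $r\in I_K$, summation by parts gives
\[
\mu_r=\phi_r(0)S_0+\sum_{l=0}^{K-1}\big(\phi_r(l+1)-\phi_r(l)\big)S_l .
\]
The squared increments of $\phi_r$ sum to at most $2/W$. By \eqref{eq:sob},
\[
\|\nabla\mu_r\|\le\frac{\phi_r(0)}{\sqrt\eps}+\frac1a\sqrt{\frac2W}.
\]
Since $|I_K|\le K/W$, it follows that
\begin{equation}\label{eq:Lam}
\lambda\|\nabla S_0\|+\lambda\sum_{r\in I_K}\|\nabla\mu_r\|\le\Lambda .
\end{equation}
This estimate is the purpose of the tilt $a$.

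\emph{Step 3: the losses.} Let $\nu=\lambda/K$. For $t=(\iota-1)K+k$, define $\varphi_t=q_t+\psi_t$, where
\begin{align*}
q_t&=\frac12\sum_{j<t,\ K\nmid j}\big(p^{(j)}\big)^2+\frac12\sum_{j\ge t,\ K\nmid j}\big(|p^{(j)}|-\nu\big)_+^2,\\
\psi_t&=\lambda(1-S_0)+\sum_{r\in I_k}\Psi(\mu_r).
\end{align*}
Here $j$ ranges over $1,\dots,J$. From now on, $S_0$, $p_l$ and $\mu_r$ refer to the current copy $\iota$.

By \eqref{eq:cs}, the quadratic form $\frac12\sum_{l<k}p_l^2-\sum_{r\in I_k}\mu_r^2/(2W)$ is nonnegative, hence convex. Since $\Psi(s)+s^2/(2W)$ is convex, so is $\varphi_t$. The function $\frac12\|y\|^2-\varphi_t$ is also convex. This follows from \eqref{eq:sob}, the concavity of $\Psi$, and the convexity of $s^2-(|s|-\nu)_+^2$. Therefore $\nabla\varphi_t$ is $1$-Lipschitz on the whole space.

On $C_{t-1}$ we have $p^{(j)}=0$ for $j\ge t$, so the second sum in $q_t$ vanishes near $C_{t-1}$. All other terms depend only on the coordinates of $V_{t-1}$. This is condition (ii).

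\emph{Step 4: the budgets.} All estimates in this step are on $C$. There the weights $p^{(j)}$ are nonnegative with sum at most $1$, and $\|\nabla p^{(j)}\|\le1$ by \eqref{eq:sob}. Hence $\|\nabla q_t\|\le1$. From \eqref{eq:psi}, \eqref{eq:Lam} and $\sum_r\mu_r=S_0\le1$, we get
\[
0\le\psi_t\le\lambda,\qquad \|\nabla\psi_t\|\le\Lambda .
\]
In particular $\|\nabla\varphi_t\|<L$. Consider the transitions $t\to t+1$ with $t$ in one episode.
\begin{itemize}
\item Each difference $q_{t+1}-q_t$ takes values in $[0,\nu]$ and has gradient norm at most $\nu$. These contribute at most $\lambda$ to the total oscillation and at most $\lambda\le\Lambda$ to the gradient variation.
\item Inside the episode, $\psi_t$ changes only by gaining terms $\Psi(\mu_r)$, each $r\in I_K$ at most once. These contribute at most $\frac KW\Psi(1)$ and $\Lambda$, respectively.
\item The change of $\psi_t$ at the end of the episode contributes at most $2\lambda$ and $2\Lambda$.
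\end{itemize}
Summing over the $E$ episodes proves condition (iii).

\emph{Step 5: the gap.} At the last vertex $z_{\iota K}$ of the current episode, $q_t=0$, $S_0=1$, and $\mu_r=0$ for $r\in I_k$. So $\min_C\varphi_t\le0$.

On $C_{t-1}$ we have $p_l=0$ for $l\ge k$, and \eqref{eq:cs} gives $q_t\ge\sum_{r\ge0}\mu_r^2/(2W)$. Using $S_0=\sum_r\mu_r$ and \eqref{eq:psi}, we obtain
\[
\varphi_t\ge\lambda+\sum_{r\notin I_k}\Big(\frac{\mu_r^2}{2W}-\lambda\mu_r\Big).
\]
Each summand is at least $-W\lambda^2/2$. It can be nonzero only if $k-W<rW<k-1+W$. There is no such $r$ if $W=1$, and there are at most two otherwise. Hence $\min_{C_{t-1}}\varphi_t\ge\lambda-2(W-1)\lambda^2$, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

The last two lemmas concern Algorithm~\ref{alg}, under Assumptions~\ref{as:net}--\ref{as:loss}.

\begin{lemma}\label{lem:inner}
If $w_i^k\in X$, then $\tilde w_i\in X$, and for all $u\in X$,
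\[
\ip{g_i}{\bar v_i-u}+\frac{G\theta_k}2\|\bar v_i-w_i^k\|^2\le c_1\theta_k+c_2\theta_k\big(\|u-w_i^k\|^2-\|u-\tilde w_i\|^2\big).
\]
\end{lemma}

\begin{proof}
Drop the indices $i,k$. Put $Z=\sum_b\beta_bs_{b-1}$ and $\gamma=\eps/(4B^2)$, so that $\tilde w=w+\gamma Z$. The vector $\gamma Z$ is a nonnegative combination of the vectors $v_b-w$, with total weight at most $2\gamma B^2\le1$. Thus $\tilde w\in X$.

Summing the oracle inequalities $\ip{g+\kappa\beta_bs_{b-1}}{v_b-u}\le0$ gives
\begin{equation}\label{eq:i1}
B\ip g{\bar v-u}\le\kappa\ip Z{u-w}-\kappa\sum_b\beta_b\ip{s_{b-1}}{v_b-w}.
\end{equation}
Since $2\ip{s_{b-1}}{v_b-w}=\|s_b\|^2-\|s_{b-1}\|^2-\|v_b-w\|^2$, summation by parts yields
\[
2\sum_b\beta_b\ip{s_{b-1}}{v_b-w}=\|s_B\|^2+\frac\eps B\sum_{b<B}\|s_b\|^2-\sum_b\beta_b\|v_b-w\|^2 .
\]
Here $s_B=B(\bar v-w)$ and $\beta_b\le1+\eps\le2$. Moreover $\|Z\|^2\le4B\sum_{b<B}\|s_b\|^2$, and
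\[
\sum_b\|v_b-w\|^2=B\|\bar v-w\|^2+\frac1B\sum_{b<b'}\|v_b-v_{b'}\|^2\le B\|\bar v-w\|^2+\frac{BM^2}2 .
\]
Therefore
\[
2\sum_b\beta_b\ip{s_{b-1}}{v_b-w}\ge B(B-2)\|\bar v-w\|^2+\gamma\|Z\|^2-\frac{(1+\eps)BM^2}2 .
\]
Insert this in \eqref{eq:i1} and use
\[
\ip Z{u-w}-\frac\gamma2\|Z\|^2=\frac1{2\gamma}\big(\|u-w\|^2-\|u-\tilde w\|^2\big).
\]
Dividing by $B$ and substituting $\kappa=G\theta_k/(B-2)$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:block}
For all $i$ and $k$, $\|x_i^k-x^k\|\le\chi_mM$. For each complete block $k$ there is a number $\ell_k$ with $f^k(x^k)-GM^2\theta_k^2/2\le\ell_k\le f^k(x^k)$ such that, for all $u\in X$,
\begin{align}
f^k(x^{k+1})&\le\ell_k-\theta_k(\pi_k-\xi_m),\label{eq:b1}\\
\ell_k-f^k(u)&\le\pi_k+\xi_m+c_1\theta_k+c_2\theta_k\big(d_k(u)-d_{k+1}(u)\big).\label{eq:b2}
\end{align}
\end{lemma}

\begin{proof}
Let $w$ and $v$ be the averages over the agents of $w_i^k$ and $\bar v_i$. Gossip preserves averages and membership in $X$. Thus $x^{k+1}=(1-\theta_k)x^k+\theta_kv$, and \eqref{eq:mix} gives $\|x_i^k-x^k\|\le\chi_mM$ and $\|w_i^k-w\|\le\chi_mM$.

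Put $y=(1-\theta_k)x^k+\theta_kw$ and $g=\nabla f^k(y)$. Each query point is within $\chi_mM$ of $y$. Applying \eqref{eq:mix} to the gradients therefore gives
\begin{equation}\label{eq:gerr}
\|g_i-g\|\le\chi_m(L+GM)=\xi_m/M .
\end{equation}
Let $\ell(z)=f^k(y)+\ip g{z-y}$ and $\ell_k=\ell(x^k)$. The bounds on $\ell_k$ follow from convexity, smoothness and $\|x^k-y\|\le\theta_kM$. Since $x^{k+1}-y=\theta_k(v-w)$, smoothness also gives
\[
f^k(x^{k+1})\le\ell_k-\theta_k\ip g{x^k-v}+\frac{G\theta_k^2}2\|v-w\|^2 .
\]
Now \eqref{eq:b1} follows from \eqref{eq:gerr} and $\|v-w\|^2\le\frac1n\sum_i\|\bar v_i-w_i^k\|^2$.

Finally, Lemma~\ref{lem:inner} can be written as
\[
\ip{g_i}{x_i^k-u}\le\pi_{i,k}+c_1\theta_k+c_2\theta_k\big(\|u-w_i^k\|^2-\|u-\tilde w_i\|^2\big).
\]
Average this over $i$. By \eqref{eq:gerr}, the left side is at least $\ell_k-\ell(u)-\xi_m\ge\ell_k-f^k(u)-\xi_m$. Convexity and double stochasticity give $d_{k+1}(u)\le\frac1n\sum_i\|u-\tilde w_i\|^2$. This proves \eqref{eq:b2}.
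\end{proof}

\end{document}
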